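# Causal Discovery under Arbitrary Sampling-Index Heteroskedasticity: The Value of Expert Knowledge in Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted conditional independence (CI) tests for heteroskedastic data must be told what drives the noise variances, and the variances must be smooth enough to estimate. We determine what this expert knowledge is worth for causal discovery. We study linear structural causal models with centered Gaussian noise and no hidden variables, in which each of $d$ variables has its own unknown noise variance in each of $n$ samples. From a sign version of Hadamard's inequality we construct a finite-sample CI test that estimates no variance.

Suppose that in-degrees and summed total effects are bounded. Suppose also that each dependence needed by the PC algorithm has partial correlation at least $\lambda$ in modulus in $m$ samples, within each of which the noise scales are comparable. These samples are unmarked, and all other variances are arbitrary. Then the PC algorithm with our test recovers the Markov equivalence class once $m\lambda^2\ge C\sqrt{n\log d}$, and a discretized version does so in polynomial time. For small $\lambda$ this order is optimal, already at in-degree two. We also give a confidence set that needs no faithfulness assumption. Finally, we show that even $n/4$ informative samples do not suffice if variances may depend jointly on a parent and the sampling index.

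## 1 Introduction

Constraint-based causal discovery reconstructs a causal graph from a sequence of conditional independence (CI) tests. Its standard instance for linear models is the PC algorithm (Spirtes et al., 2000) with the partial correlation test. For identically distributed Gaussian data on $d$ variables and bounded degree, about $\lambda^{-2}\log d$ samples suffice when the relevant partial correlations are at least $\lambda$ in modulus (cf. Kalisch and Bühlmann, 2007).

Data collected across seasons, locations or instruments rarely have constant noise variances. Günther et al. (2022) showed that this can damage both the level and the power of the partial correlation test, and proposed a weighted variant, ParCorr-WLS. An expert names the quantity that drives each variance, and the variance is then estimated in a sliding window. Their consistency theorem for the PC algorithm covers variances that depend on the sampling index and are recoverable by local averaging.

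They single out two obstacles to going further. The first is the need for expert knowledge. The second is *indirect* heteroskedasticity, which a tested variable inherits from ancestors along paths that the conditioning set does not block. It cannot be declared in advance, because it depends on the unknown graph.

We ask what can be learned when nothing is known about how the variances depend on the sampling index. There are then $nd$ unknown variances for $nd$ observed numbers. None of them can be estimated consistently, and a single sample may dominate every empirical moment. Regression coefficients on non-parents change from sample to sample, and partial correlations may change sign.

**Our contributions** concern linear models with centered Gaussian noise and no hidden variables.

1. We construct a test, ProdSign, for the local Markov hypotheses on which the PC algorithm relies. It has finite-sample level for every array of variances. Its power is governed by the sum over samples of the *squared* partial correlations, so that samples cannot cancel or mask each other (Theorem 1).

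2. We find the threshold for recovering the Markov equivalence class when in-degrees and summed total effects are bounded. Suppose each relevant dependence has strength $\lambda$ in $m$ unmarked samples with comparable noise scales. The threshold is
$$m\lambda^2\asymp\sqrt{n\log d}.$$
It is attained in polynomial time (Theorem 2). For $\lambda\le1/8$ it cannot be improved, already at in-degree two (Theorem 4). If instead an expert points out $m$ identically distributed samples that show all these dependencies, $m\lambda^2\gtrsim\log d$ is enough.

3. We give a confidence set for the causal model that requires neither faithfulness nor bounds on coefficients or variances. For fixed $d$, it excludes every model whose truncated Kullback–Leibler distance from the law of the data exceeds a constant times $\sqrt n$ (Theorem 3).

4. We show that no sublinear threshold exists if a variance may depend on both a parent and the sampling index (Theorem 5).

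## 2 Related Work

The closest work is Günther et al. (2022). Later methods for nonstationary data use time-varying regression (Wieck-Sosa et al., 2025), predictable precision weights (Shi and Shah, 2026), or persistence of hidden regimes (Rabel and Runge, 2025). These exploit structure along the index. Our model has none, since it is invariant under permutations of the samples.

It is well known that changing variances can identify a linear system (Pham and Cardoso, 2001; Rigobon, 2003; Ghassami et al., 2017). Bi et al. (2026) give minimax sample sizes for source separation with a fixed number of environments. Pham and Cardoso apply Hadamard's inequality to covariance matrices estimated on blocks. Our Lemma 1 is a bounded counterpart of their criterion that needs only one observation per covariance matrix.

Without known environments, one can treat the noise terms as dependent through their variances (Kawanabe and Müller, 2005). Mesters and Zwiernik (2024) and Mesters et al. (2026) prove generic identifiability from higher moments, the latter for causal models with mean-independent errors. Their noise classes are larger than ours. Their identification results need moments and genericity, and they exclude homoskedastic Gaussian data. Our guarantees are finite-sample and uniform over the variances. Parent-dependent variances are used for identification by Chikahara (2026) and Xia et al. (2026).

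The benchmark of $m$ unmarked good samples among $n$ comes from heteroskedastic mean estimation (Liang and Yuan, 2020; Compton and Valiant, 2024). Compton and Schramm (2026) treat regression with identically distributed covariates, where about $n^{1/4}$ good samples suffice in fixed dimension. In causal discovery the covariates are heteroskedastic too, and it is unknown which regressions are correctly specified. The exponent then turns out to be $1/2$. We know of no earlier recovery threshold for this problem.

Our statistic is a minimax of counts, in the style of regression depth (Rousseeuw and Hubert, 1999). Confidence sets under structure uncertainty have been built by test inversion before, for instance by Strieder and Drton (2023). Theorem 4 uses the second-moment method for mixtures (Ingster and Suslina, 2003).

## 3 Problem setting

### 3.1 Heteroskedasticity in causal models

We observe $X_1,\dots,X_n\in\mathbb R^d$ from the structural causal model (SCM)
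$$X_{tj}=\sum_{a\in \mathrm{Pa}(j)}B_{ja}X_{ta}+\varepsilon_{tj},\qquad \varepsilon_{tj}=\sigma_{tj}N_{tj}.\tag{1}$$
Its graph $G$ has an edge $a\to j$ exactly when $B_{ja}\neq0$.

**Assumption 1 (Model).** The graph $G$ is acyclic with in-degree at most a known $k$, where $1\le k<d$. The $N_{tj}$ are independent standard Gaussians. The scales $\sigma_{tj}>0$ are arbitrary unknown numbers.

Random scales that are independent of the $N_{tj}$ are covered by conditioning. This includes stochastic volatility and Student or Laplace noise.

Put $W=I-B$ and $A=W^{-1}$. The row $w_a$ of $W$ satisfies $w_a\cdot X_t=\varepsilon_{ta}$, and $A_{ja}$ is the total effect of $a$ on $j$. A vector is *sparse* if it has at most $k+1$ nonzero entries, so every $w_a$ is sparse. We write $\mathrm{An}(U)$ for the set $U$ together with its ancestors.

A *triple* $(j,i,S)$ consists of two distinct nodes and a set $S$ of at most $k$ other nodes. We write $\rho_t=\rho_t(i,j\mid S)$ for the population partial correlation under the law of $X_t$.

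Our dimension-free statements use one more assumption.

**Assumption 2 (Total effects).** For some $K\ge1$ and all $j$, we have $\sum_a|A_{ja}|\le K$.

It holds, for example, if $\sum_a|B_{ja}|\le1-1/K$ for all $j$. Sample $t$ is *regular* for a triple if $\sigma_{ta}\le K\sigma_{ta'}$ for all $a,a'\in\mathrm{An}(S\cup\{i,j\})$. We denote the set of these samples by $\mathcal T$. Our procedures know neither $K$ nor $\mathcal T$.

### 3.2 Effects of indirect heteroskedasticity on CI testing

Consider the collider
$$X_{t1}=\varepsilon_{t1},\qquad X_{t2}=\varepsilon_{t2},\qquad X_{t3}=X_{t1}+X_{t2}+\varepsilon_{t3},\tag{2}$$
and the complete graph
$$X_{t3}=\varepsilon_{t3},\qquad X_{t1}=\tfrac13X_{t3}+\varepsilon_{t1},\qquad X_{t2}=\tfrac12(X_{t3}-X_{t1})+\varepsilon_{t2}.\tag{3}$$
Both satisfy Assumptions 1 and 2 with $k=2$ and $K=3$. For $|b|\le1/2$, let $P_b$ be the law of one sample from (3) with variances $(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(\frac23,\frac12,3(1+b))$. All proofs are in the Supplement.

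**Effect 1.** *The law $P_0$ equals that of (2) with unit variances. Under $P_b$, we have $\rho(1,2)=b/(3+b)$, and the other five correlations and partial correlations have modulus at least $2/5$. The average of the covariance matrices of $P_b$ and $P_{-b}$ is that of $P_0$.*

Thus pooled partial correlations can point to the collider although every sample is faithful to the complete graph. In general, no other statistic of the tested variables repairs this.

**Effect 2.** *Consider a test of independence of variables 1 and 2 that sees only these two variables and has level $\alpha$ under (2) for all scales. There is a choice of scales in (3) against which its power is at most $\alpha/(1-e^{-n/18})$, although all samples are regular and $|\rho_t(1,2)|\ge1/40$ for at least $n/2$ of them.*

A test with a guarantee in terms of $\sum_t\rho_t^2$ must therefore use variables that do not appear in the hypothesis.

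## 4 Product sign test and causal discovery

### 4.1 Product sign test

For two variables, Hadamard's inequality says that a linear map of determinant one cannot decrease the product of the variances of an independent pair. We need a version that can be observed in one sample and does not depend on scale. Throughout, $\operatorname{sgn}0=0$.

**Lemma 1.** *Let $Z_1,Z_2$ be independent centered Gaussians with positive variances. Let $(Y_1,Y_2)^\top=M(Z_1,Z_2)^\top$ with $|\det M|=1$, and let $\rho$ be the correlation of $Y_1$ and $Y_2$. Then*
$$\mathbb E\operatorname{sgn}\big(|Y_1Y_2|-|Z_1Z_2|\big)\ge\rho^2/\pi .$$

For $e,g\in\mathbb R^d$ define
$$\Psi(e,g)=\max_{|\det M|=1}\ \sum_{t=1}^n\operatorname{sgn}\big(|e\cdot X_t|\,|g\cdot X_t|-|f\cdot X_t|\,|h\cdot X_t|\big),$$
where $f=M_{11}e+M_{12}g$ and $h=M_{21}e+M_{22}g$. For a level $\alpha\in(0,1)$ set
$$\tau=C_0\sqrt{n\,\big(k\log d+\log(1/\alpha)\big)},$$
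where $C_0$ is the universal constant of Lemma 2 in the Supplement. A pair $(e,\gamma)$, with $e$ sparse and $e\cdot\gamma=1$, *passes* if
$$\Psi\big(e,\ g-(g\cdot\gamma)e\big)\le\tau\qquad\text{for every sparse }g\in\mathbb R^d.$$

The pair encodes the claim that $e\cdot X_t$ is a noise term with total effects $\gamma$. If the claim is true, the two arguments of $\Psi$ define independent variables, and every summand has nonpositive mean.

If the claim is false, the unknown rows $g=w_a$ serve as witnesses. The plane spanned by $e\cdot X_t$ and $\varepsilon_{ta}$ has a basis that is independent in *every* sample: $\varepsilon_{ta}$, and the part of $e\cdot X_t$ made of the other noise terms. Against this basis, every summand has nonnegative mean.

> **Algorithm 1: ProdSign**
>
> **Data:** all $d$ variables, a triple $(j,i,S)$, the bound $k$, the level $\alpha$.
>
> 1. Consider all $e$ with $e_j=1$ and support in $S\cup\{j\}$.
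> 2. Consider all $\gamma$ with $\gamma_j=1$ that vanish on $S\cup\{i\}$.
> 3. Accept independence if some such pair $(e,\gamma)$ passes. Otherwise reject.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\alpha$, the following hold simultaneously for all triples $(j,i,S)$.*

*(a) If $\mathrm{Pa}(j)\subseteq S$ and $S\cup\{i\}$ contains no descendant of $j$, ProdSign accepts.*

*(b) If $\sum_{t=1}^n\rho_t^2>4\pi\,|\mathrm{An}(S\cup\{i\})|\,\tau$, it rejects.*

*(c) Under Assumption 2, it rejects if $\sum_{t\in\mathcal T}\rho_t^2>C_1\tau$, where $C_1=20\pi(k+1)^2K^{2k+8}$.*

*(d) Under Assumption 2, suppose that $\sigma_{ta}=s_t\sigma_a$ for all $t,a$ and that the samples are regular. Then $\rho_t=\rho$ is constant, and ProdSign rejects if $|\rho|>C_1\tau/n$.*

Part (d) shows that, for fixed $k$ and $K$, the test keeps the usual rate $\sqrt{\log(d)/n}$ on homoskedastic data. Part (a) covers the null hypotheses that the PC algorithm needs. General d-separation hypotheses are treated in Section 4.3.

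### 4.2 Extension to the PC algorithm

We run the PC algorithm with conditioning sets of sizes $0,\dots,k$. For each ordered adjacent pair $(j,i)$, it tests sets $S$ of other current neighbors of $j$. On acceptance it deletes the edge and records $S$. It then orients the unshielded colliders and applies the rules of Meek (1995). The target is the completed partially directed acyclic graph (CPDAG) of $G$.

Call a triple $(j,i,S)$ *critical* in either of the following cases:

- $i$ and $j$ are adjacent in $G$;
- they are nonadjacent and have a common neighbor $l$ that is either a collider on $i-l-j$ and in $S$, or a non-collider and not in $S$.

These are the triples of restricted faithfulness (Ramsey et al., 2006; Uhler et al., 2013).

**Assumption 3 (Informative samples).** There are $1\le m\le n$ and $0<\lambda\le1$ such that, for every critical triple, at least $m$ regular samples have $|\rho_t|\ge\lambda$.

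These samples may differ between triples, and the signs of the $\rho_t$ are unrestricted.

**Theorem 2.** *There is a constant $C=C(k,K)$ with the following property. If Assumptions 1–3 hold and*
$$m\lambda^2\ge C\sqrt{n\log(d/\alpha)},$$
*then the PC algorithm with ProdSign returns the CPDAG of $G$ with probability at least $1-\alpha$. The same holds for a discretized version of ProdSign. For fixed $k$, that version needs a number of arithmetic operations and comparisons polynomial in $n$ and $d$. Neither version uses $K$, $m$ or $\lambda$.*

For fixed $d$ and $\lambda$, the informative samples may thus be a vanishing fraction of the data.

### 4.3 Confidence sets without faithfulness

Let $B'$ be an acyclic coefficient matrix of in-degree at most $k$, and define $w'_j$ and $A'$ from it as before. Let $\mathcal C$ be the set of all such $B'$ for which every pair $(w'_j,A'_{\cdot j})$ passes.

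Let $\mathrm{KL}_t(B')$ be the smallest Kullback–Leibler divergence $\mathrm{KL}(\mathcal L(X_t)\,\|\,Q)$ over all laws $Q$ generated by $B'$ with some noise scales. Put
$$D(B')=\sum_{t=1}^n\min\{1,\mathrm{KL}_t(B')\}.$$
If $D(B')$ is much smaller than one, Pinsker's inequality shows that $B'$, with its best scales, cannot be distinguished from the truth. This holds even for someone who is given both arrays of scales.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\alpha$, the following hold.*

*(a) We have $B\in\mathcal C$, and every $B'\in\mathcal C$ satisfies $D(B')\le8\pi d^2\tau$.*

*(b) For $S$ of any size, accept the hypothesis "$S$ d-separates $i$ and $j$" if it holds in the graph of some member of $\mathcal C$. Then every true hypothesis is accepted, and every hypothesis with $\sum_t\rho_t^2>16\pi d^2\tau$ is rejected.*

*(c) Suppose that two scale vectors $\sigma^{(1)},\sigma^{(2)}$ each occur in at least $C'\tau$ samples, and that $\sigma^{(1)}_a/\sigma^{(2)}_a$ differs between the endpoints of every edge of $G$. Here $C'$ depends only on $B,\sigma^{(1)},\sigma^{(2)}$. Then $G$ is the unique graph with fewest edges among the graphs of members of $\mathcal C$.*

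The identifiability behind (c) is familiar for known environments. Here the two environments are unmarked and hidden among arbitrary other samples.

## 5 Limits of causal discovery without expert knowledge

The condition of Theorem 2 has the right order jointly in $m$, $\lambda$, $n$ and $d$.

**Theorem 4.** *Let $2\le k<d$, $K\ge3$, $0<\lambda\le1/8$ and $1\le m\le n$. If*
$$m\lambda^2\le2^{-13}\sqrt{n\log d},$$
*then every estimator of the CPDAG errs with probability at least $0.45$ in some model satisfying Assumptions 1–3. This holds even if at most one noise term is heteroskedastic and its variance varies by a factor of at most three.*

Taking $m=n$ in Theorems 2 and 4 gives a minimax sample size of order $\lambda^{-4}\log d$. For identically distributed data, $\lambda^{-2}\log d$ samples suffice.

The general model of Günther et al. also allows scales of the form $h_j(X_{t,\mathrm{Pa}(j)},t)$. Theorem 2 cannot be extended to it.

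**Theorem 5.** *Let $d=3$, $k=2$, $K=3$, and allow each scale to depend on one parent and on $t$, with all variances in $[1/2,6]$. Consider the models that satisfy Assumption 2 and in which at least $n/4$ samples have non-random scales, are regular, and have all critical partial correlations at least $1/5$ in modulus. Every estimator of the CPDAG has worst-case error probability at least $(1-e^{-n/72})/2$ over this class.*

## 6 Discussion and Outlook

The main **strength** of ProdSign is that it needs no information about sampling-index heteroskedasticity, whether direct or indirect. It has no weights and no window length. It also tolerates outliers: replacing $o$ samples arbitrarily changes each count by at most $2o$, so Theorems 1 and 3 remain true with $\tau+2o$ in place of $\tau$.

Its main **weakness** is practical. The polynomial running time has a large exponent, the constants are not optimized, and we report no experiments. We make no efficiency claim for the set $\mathcal C$. The proofs use centered, conditionally Gaussian noise, and Effect 2 shows that they cannot tolerate even one hidden variable in general.

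**In future work**, one could look for a fast local search over the pairs $(e,\gamma)$ and determine the right dependence on the number of ancestors in Theorem 1(b). Theorem 5 uses joint dependence on a parent and the index. It leaves open the threshold when each variance depends on only one of the two.

**In conclusion**, for sparse linear Gaussian models with sampling-index heteroskedasticity, expert knowledge can be replaced by data. The required signal rises from order $\log d$ to order $\sqrt{n\log d}$.

## References

- Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li and V. D. Calhoun. From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228, 2026.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- Y. Chikahara. Moment matters: mean and variance causal graph discovery from heteroscedastic observational data. arXiv:2602.23602, 2026.
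- S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
- S. Compton and G. Valiant. Near-optimal mean estimation with unknown, heteroskedastic variances. *STOC*, 2024.
- A. Ghassami, S. Salehkaleybar, N. Kiyavash and K. Zhang. Learning causal structures using regression invariance. *NeurIPS*, 2017.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- W. Günther, U. Ninad, J. Wahl and J. Runge. Conditional independence testing with heteroskedastic data and applications to causal discovery. *NeurIPS*, 2022. arXiv:2306.11498.
- Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 2007.
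- M. Kawanabe and K.-R. Müller. Estimating functions for blind separation when sources have variance dependencies. *JMLR*, 2005.
- Y. Liang and H. Yuan. Learning entangled single-sample Gaussians in the subset-of-signals model. *COLT*, 2020.
- C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
- G. Mesters, A. Ribot, A. Seigal and P. Zwiernik. Causal discovery under mean independence and linearity. arXiv:2605.04381, 2026.
- G. Mesters and P. Zwiernik. Non-independent components analysis. *Ann. Statist.*, 2024.
- D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.*, 2001.
- M. Rabel and J. Runge. Context-specific causal graph discovery with unobserved contexts. arXiv:2511.21537, 2025.
- J. Ramsey, J. Zhang and P. Spirtes. Adjacency-faithfulness and conservative causal inference. *UAI*, 2006.
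- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *J. Symbolic Comput.*, 1992.
- R. Rigobon. Identification through heteroskedasticity. *Rev. Econ. Stat.*, 2003.
- P. Rousseeuw and M. Hubert. Regression depth. *JASA*, 1999.
- J. Shi and R. D. Shah. Conditional independence testing in time series. arXiv:2609.20772, 2026.
- P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.
- D. Strieder and M. Drton. Confidence in causal inference under structure uncertainty in linear causal models with equal variances. arXiv:2309.04298, 2023.
- C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.
- M. Wieck-Sosa, M. Haddad and A. Ramdas. The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647, 2025.
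- X. Xia, L. Chen, Y. Hu and C. Li. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515, 2026.

## A Supplement

### A.1 Proof of Effects 1 and 2

**Effect 1.** The covariance and precision matrices of $P_b$ are
$$\begin{pmatrix}1+\frac b3&\frac b3&1+b\\ \frac b3&1+\frac b3&1+b\\ 1+b&1+b&3+3b\end{pmatrix},\qquad \begin{pmatrix}2&1&-1\\1&2&-1\\-1&-1&\frac23+\frac1{3+3b}\end{pmatrix}.$$
The first is affine in $b$, and at $b=0$ it is the covariance of (2) with unit variances. We read off $\rho(1,2)=b/(3+b)$ and $\rho(1,2\mid3)=-1/2$. Moreover,
$$\rho(1,3)^2=\rho(2,3)^2=\tfrac{1+b}{3+b}\ge\tfrac15,\qquad \rho(1,3\mid2)^2=\rho(2,3\mid1)^2\ge\tfrac38.\qquad\square$$

**Effect 2.** Independently for each sample, draw a uniform angle $\theta$ and put $(c,s)=\frac1{20}(\cos\theta,\sin\theta)$. In (3) take
$$\sigma_1^2=\tfrac23(1+c-s),\qquad\sigma_2^2=\tfrac12(1-3c-s),\qquad\sigma_3^2=3(1+c+2s).$$
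These lie in $[0.42,3.34]$, so the sample is regular. The first two variables have covariance $\begin{pmatrix}1+c&s\\s&1-c\end{pmatrix}$. Averaged over $\theta$, their characteristic function at $r(\cos\phi,\sin\phi)$ is
$$\mathbb E\exp\Big(-\tfrac{r^2}2\big(1+\tfrac1{20}\cos(\theta-2\phi)\big)\Big)=\mathbb E\exp\Big(-\tfrac{r^2}2(1+c)\Big).$$
The right side arises from (2) with all variances equal to $1+c$. So the power of the test, averaged over the angles, is at most $\alpha$.

With probability $2/3$ we have $|\rho_t|\ge|s|\ge1/40$. By Hoeffding's inequality, this happens in at least $n/2$ samples with probability at least $1-e^{-n/18}$. Conditioning on that event gives the claim. $\square$

### A.2 Proof of Lemma 1

Write $(Z_1,Z_2)=r(s_1\cos\phi,s_2\sin\phi)$, where $s_1,s_2$ are the standard deviations and $\phi$ is uniform. Then $Y_l=rc_l\cos(\phi-\phi_l)$ for constants $c_l>0$ and $\phi_l$, and $\rho=\cos(\phi_1-\phi_2)$. Changing the sign of $Y_2$ if necessary, assume $\rho\ge0$. Put $\kappa=\sqrt{1-\rho^2}$. The determinant condition says $c_1c_2\kappa=s_1s_2$, so $\rho<1$.

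The angle $\theta=2\phi-\phi_1-\phi_2$ is uniform modulo $2\pi$. For a constant $\omega$,
$$Y_1Y_2=\tfrac12r^2c_1c_2(\rho+\cos\theta),\qquad Z_1Z_2=\tfrac12r^2c_1c_2\,\kappa\cos(\theta-\omega).$$
If $\rho=0$, the map $\theta\mapsto\omega-\theta$ exchanges the two products, so the expectation is zero.

Let $\rho>0$ and $\nu=(\cos\theta,\sin\theta)$. Factoring a difference of squares gives
$$\operatorname{sgn}(|Y_1Y_2|-|Z_1Z_2|)=\operatorname{sgn}\big[(\rho+u_1\cdot\nu)(\rho+u_2\cdot\nu)\big],$$
where $u_1,u_2$ are the vectors $(1,0)\pm\kappa(\cos\omega,\sin\omega)$, labeled so that $|u_1|\le|u_2|$. They satisfy
$$u_1\cdot u_2=\rho^2,\qquad |u_1|^2+|u_2|^2=2+2\kappa^2.$$
In particular $1\le|u_2|\le2$ and $|u_1||u_2|\le2$. If $|u_l|>\rho$, the $l$-th factor is negative on an arc centered at $-u_l/|u_l|$, of half-length $\beta_l=\arccos(\rho/|u_l|)<\pi/2$.

*Case $|u_1|\le\rho$.* The first factor is almost surely positive. The expectation is
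$$1-\frac{2\beta_2}\pi=\frac2\pi\arcsin\frac{\rho}{|u_2|}\ge\frac\rho\pi\ge\frac{\rho^2}\pi.$$

*Case $|u_1|>\rho$.* The angle $\vartheta$ between the two centers satisfies
$$\cos\vartheta=\frac{\rho^2}{|u_1||u_2|}=\cos\beta_1\cos\beta_2.$$
Hence $|\beta_1-\beta_2|\le\vartheta\le\beta_1+\beta_2$. The arcs therefore overlap in length $\beta_1+\beta_2-\vartheta$, and their symmetric difference has length $2\vartheta$. The expectation is
$$1-\frac{2\vartheta}\pi=\frac2\pi\arcsin\frac{\rho^2}{|u_1||u_2|}\ge\frac{\rho^2}\pi.\qquad\square$$

### A.3 Proof of Theorem 1

#### A.3.1 Uniform deviations

Let $\mathcal F$ be the class of functions
$$\psi(x)=\operatorname{sgn}\big[(f_1\cdot x)^2(f_2\cdot x)^2-(f_3\cdot x)^2(f_4\cdot x)^2\big],$$
where $f_1,\dots,f_4$ are supported on a common set of $q=\min(d,2k+2)$ coordinates.

**Lemma 2.** *There is a universal $C_0\ge2$ such that, for any independent $X_1,\dots,X_n$, the event*
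$$\mathcal E=\Big\{\sup_{\psi\in\mathcal F}\Big|\sum_t\big(\psi(X_t)-\mathbb E\psi(X_t)\big)\Big|\le\tau\Big\}$$
*has probability at least $1-\alpha$.*

*Proof.* We use two standard facts.

- By Warren's bound, $N\ge L$ real polynomials of degree at most $\Delta$ in $L$ variables take at most $(8\mathrm e\Delta N/L)^L$ sign vectors in $\{-1,0,1\}^N$ (Goldberg and Jerrum, 1995).
- For a class of sets of VC dimension at most $V$ and any $n$ fixed points, the expected supremum of the absolute Rademacher sum is $O(\sqrt{nV})$ (Boucheron et al., 2005).

Apply the first fact with $\Delta=4$ and $L=4q$, for each of at most $d^q$ supports. If the sets $\{\psi=1\}$ shatter $N\ge4q$ points, then $2^N\le d^q(8\mathrm eN/q)^{4q}$. So their VC dimension is $O(k\log d)$. The same holds for the sets $\{\psi=-1\}$.

Symmetrization, which needs only independence, now bounds the expected supremum by $O(\sqrt{nk\log d})$. Changing one sample changes the supremum by at most 2. The bounded differences inequality adds $\sqrt{2n\log(1/\alpha)}$. $\square$

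From here to the end of A.5 we work on $\mathcal E$. Expectations are taken with all coefficient vectors held fixed. Since $\mathcal E$ is uniform, the conclusions also apply to vectors chosen from the data.

#### A.3.2 Noise terms as witnesses

For $e\ne0$ put $p=A^\top e$, so that $e\cdot X_t=\sum_ap_a\varepsilon_{ta}$. Let $v_t$ be the standard deviation of $e\cdot X_t$. For a node $a$ and a number $c$, define
$$x_{ta}=\frac{p_a\sigma_{ta}}{v_t},\qquad\delta_{ta}=\frac{c\,v_t}{\sigma_{ta}}-x_{ta}.\tag{4}$$
Then $x_t$ is a unit vector and $e\cdot X_t=v_t\,x_t\cdot N_t$.

**Lemma 3.** *(i) Every pair $(w_j,A_{\cdot j})$ passes.*

*(ii) If $e\neq0$ is sparse and $\Psi(e,w_a-ce)\le\tau$, then*
$$\sum_{t=1}^n\frac{\delta_{ta}^2}{1+\delta_{ta}^2}\le2\pi\tau.\tag{5}$$

*Proof.* (i) Let $g$ be sparse and put $g'=g-(g\cdot A_{\cdot j})w_j$. The coefficient of $\varepsilon_{tj}$ in $g\cdot X_t$ is $g\cdot A_{\cdot j}$. Hence $g'\cdot X_t$ is independent of $w_j\cdot X_t=\varepsilon_{tj}$.

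For every $M$, each summand of $\Psi(w_j,g')$ has nonpositive mean. This follows from Lemma 1 if $g'\ne0$ and is trivial otherwise. The summand is a function in $\mathcal F$, so $\Psi(w_j,g')\le\tau$.

(ii) Put $g=w_a-ce$ and choose
$$f=w_a=ce+g,\qquad h=e-p_aw_a=(1-cp_a)e-p_ag.$$
This transformation has determinant $-1$. Let $\psi\in\mathcal F$ be the corresponding summand. We claim that
$$\mathbb E\psi(X_t)\ge\frac1\pi\,\frac{\delta_{ta}^2}{1+\delta_{ta}^2}.$$

Suppose $h=0$. If $cp_a=1$, both sides vanish. If $cp_a\ne1$, then $\psi(X_t)=1$ almost surely.

Suppose $h\neq0$. Then $f\cdot X_t=\varepsilon_{ta}$ and $h\cdot X_t=\sum_{a'\ne a}p_{a'}\varepsilon_{ta'}$ are independent and nondegenerate. Furthermore,
$$g\cdot X_t/\sigma_{ta}=N_{ta}-(x_{ta}+\delta_{ta})\,x_t\cdot N_t.$$
This variable has variance $1-x_{ta}^2+\delta_{ta}^2$, and its covariance with $x_t\cdot N_t$ is $-\delta_{ta}$. Thus
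$$\operatorname{corr}(e\cdot X_t,g\cdot X_t)^2\ge\frac{\delta_{ta}^2}{1+\delta_{ta}^2},\tag{6}$$
and Lemma 1 gives the claim.

Finally, $\sum_t\mathbb E\psi(X_t)\le\Psi(e,g)+\tau\le2\tau$. $\square$

#### A.3.3 Parts (a) and (b)

Under the hypothesis of (a), the pair $(w_j,A_{\cdot j})$ is among those considered by Algorithm 1. It passes by Lemma 3(i), which proves (a).

Given any $e\ne0$ and $\gamma$, define the vector $\delta_t$ by taking $c=w_a\cdot\gamma$ in (4) for each $a$. If the pair passes, (5) holds for every $a$.

Let $U$ be a nonempty set on which $\gamma$ vanishes. Let $R_t(e\mid U)$ be the multiple correlation of $e\cdot X_t$ with $X_{t,U}$. A linear combination $\theta\cdot X_t$, with $\theta$ supported on $U$, equals $z\cdot N_t$, where $z_a=\sigma_{ta}(A^\top\theta)_a$. We have
$$z\cdot(x_t+\delta_t)=v_t\,\theta^\top AW\gamma=v_t\,\theta\cdot\gamma=0.$$
Consequently
$$R_t(e\mid U)=\max_z|z\cdot x_t|=\max_z|z\cdot\delta_t|,\tag{7}$$
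where $z$ ranges over the unit vectors of this form. They are supported on $\mathrm{An}(U)$. Hence
$$R_t(e\mid U)^2\le\min\Big\{1,\sum_{a\in\mathrm{An}(U)}\delta_{ta}^2\Big\}\le2\sum_{a\in\mathrm{An}(U)}\frac{\delta_{ta}^2}{1+\delta_{ta}^2}.$$
For a passing pair, (5) gives
$$\sum_tR_t(e\mid U)^2\le4\pi|\mathrm{An}(U)|\,\tau.\tag{8}$$

For the pairs in Algorithm 1, take $U=S\cup\{i\}$. Since $e\cdot X_t$ is $X_{tj}$ minus a linear function of $X_{t,S}$,
$$1-R_t(e\mid U)^2=\frac{\operatorname{Var}(X_{tj}\mid X_{t,U})}{\operatorname{Var}(e\cdot X_t)}\le\frac{\operatorname{Var}(X_{tj}\mid X_{t,U})}{\operatorname{Var}(X_{tj}\mid X_{t,S})}=1-\rho_t^2.\tag{9}$$
Together, (8) and (9) prove (b).

#### A.3.4 Part (c)

Suppose the test accepts. Put $J=\mathrm{An}(S\cup\{i,j\})$, and write $\|\cdot\|_{\mathcal T}$ for the Euclidean norm over $t\in\mathcal T$. We may assume $|\mathcal T|>4\pi\tau$, since otherwise $\sum_{\mathcal T}\rho_t^2\le C_1\tau$ holds trivially.

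The vector $p$ is supported on $J$. So regularity gives
$$|p|/K\le v_t/\sigma_{ta}\le K|p|\qquad(t\in\mathcal T,\ a\in J).\tag{10}$$
Fix $a\in J$. By (5), some $t'\in\mathcal T$ has $|\delta_{t'a}|<1$, and so $|c|v_{t'}/\sigma_{t'a}<2$. By (10), $|\delta_{ta}|\le2K^2+1\le3K^2$ for all $t\in\mathcal T$. Using (5) again,
$$\|\delta_{\cdot a}\|_{\mathcal T}^2\le20\pi K^4\tau.\tag{11}$$

Next we bound the vectors $z$ in (7). For any set $U$ of at most $k+1$ nodes, $A_{UU}-I$ is nilpotent and has absolute row sums at most $K-1$. In the maximum row sum norm, therefore,
$$\|A_{UU}^{-1}\|_\infty\le\sum_{r=0}^k(K-1)^r\le K^k.\tag{12}$$
For $U=S\cup\{i\}$, put $Q=A_{UU}^{-1}A_{U\cdot}$ and $\ell_a=\sum_{u\in U}|Q_{ua}|$. Then $\ell_a=0$ outside $J$, and $\sum_a\ell_a\le(k+1)K^{k+1}$.

The vector $\zeta=A^\top\theta$ satisfies $\zeta^\top=\zeta_U^\top Q$. If $|z|=1$, then $|\zeta_u|\le1/\sigma_{tu}$ for $u\in U$. For $t\in\mathcal T$ this gives $|z_a|\le K\ell_a$. By (7) and (9),
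$$|\rho_t|\le K\sum_a\ell_a|\delta_{ta}|\qquad(t\in\mathcal T).\tag{13}$$
This inequality holds for every pair considered by Algorithm 1, whether or not it passes. Minkowski's inequality and (11) now give $\sum_{\mathcal T}\rho_t^2\le C_1\tau$.

#### A.3.5 Part (d)

Suppose $(e,\gamma)$ passes. Here $\delta_{ta}=\delta_a$ does not depend on $t$. We may assume $n\ge2\pi\tau$, since otherwise $C_1\tau/n>1$.

Put $g=w_a-(w_a\cdot\gamma)e$. If $g=0$, then $\delta_a=0$. Otherwise $e$ and $g$ are linearly independent, because $e\cdot\gamma=1$ and $g\cdot\gamma=0$. Let $r_a$ be the correlation of $e\cdot X_t$ and $g\cdot X_t$.

Choose $(f,h)=(e,g-\beta e)$ in $\Psi$. The expected sum is at most $2\tau$ for every $\beta$. As $\beta\to0^\pm$, each summand converges almost surely to $\pm\operatorname{sgn}[(e\cdot X_t)(g\cdot X_t)]$. By Sheppard's formula, this limit has mean $\pm\frac2\pi\arcsin r_a$. Thus $|r_a|\le\pi\tau/n\le1/2$.

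By (6), $|\delta_a|\le2\pi\tau/n$. Now (13) gives $|\rho|\le C_1\tau/n$. $\square$

### A.4 Proof of Theorem 2

#### A.4.1 Correctness

For large enough $C$, Theorem 1(c) shows that every critical triple is rejected. In particular, no true edge is deleted.

Let $i,j$ be nonadjacent, labeled so that $i$ is not a descendant of $j$. The set $\mathrm{Pa}(j)$ stays among the neighbors of $j$. Unless the edge has already been deleted, the triple $(j,i,\mathrm{Pa}(j))$ is tested, and it is accepted by Theorem 1(a). So the skeleton is correct.

No recorded set belongs to a critical triple. Hence the middle node of an unshielded path $i-l-j$ lies outside the recorded set exactly when it is a collider. From the correct skeleton and unshielded colliders, the rules of Meek (1995) produce the CPDAG.

#### A.4.2 The discretized test

Since $n\ge m\lambda^2$, taking $C$ large ensures $n\ge K^{k+1}$. With $P=\mathrm{Pa}(a)$ we have $B_{aP}=A_{aP}A_{PP}^{-1}$. By (12), all entries of $W$ and $A$ therefore lie in $[-n,n]$.

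**Definition.** Cover the sparse vectors with entries in $[-n,n]$ by grid cubes $\mathfrak g$ of side $n^{-3}$, each lying in a coordinate subspace of dimension $k+1$. Cover the vectors $e$ of Algorithm 1 with entries in $[-n,n]$ in the same way, by cubes $\mathfrak e$ in the coordinates $S$. Fix a corner $\bar g$ or $\bar e$ of each cube.

Call $\bar c\in n^{-3}\mathbb Z$, with $|\bar c|\le(k+1)n^2$, *admissible* for $(\mathfrak e,\mathfrak g)$ if
$$\exists e\in\mathfrak e\ \ \forall g\in\mathfrak g\ \ \exists c:\qquad|c-\bar c|\le(k+2)n^{-2}\quad\text{and}\quad\Psi(e,g-ce)\le\tau.\tag{14}$$
Let $H(\mathfrak e,\mathfrak g)$ be the convex hull of the admissible values, which may be empty. The discretized test accepts if, for some $\mathfrak e$, the following linear program in $\gamma$ is feasible:
$$\gamma_j=1,\quad\gamma_{S\cup\{i\}}=0,\quad\|\gamma\|_\infty\le n,\quad\bar g\cdot\gamma\in H(\mathfrak e,\mathfrak g)\ \text{ for all }\mathfrak g.\tag{15}$$
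Note that $|g\cdot\gamma-\bar g\cdot\gamma|\le(k+1)n^{-2}$ whenever $g\in\mathfrak g$ and $\|\gamma\|_\infty\le n$.

**Cost.** For fixed $k$ there are polynomially many triples, cubes and values $\bar c$. Statement (14) is a first-order sentence in at most $2k+6$ real variables, counting the entries of $M$. It involves $O(n)$ polynomials of bounded degree, combined by a Boolean function of their signs that can be evaluated in polynomial time.

With a fixed number of variables, such sentences can be decided with polynomially many arithmetic operations and comparisons (Renegar, 1992). The program (15) has polynomial size and rational coefficients of $O(\log n)$ bits, so it is solvable in polynomial time.

**Acceptance.** Under the hypothesis of Theorem 1(a), take $\mathfrak e\ni w_j$ and $\gamma=A_{\cdot j}$. By Lemma 3(i), with $e=w_j$ and $c=g\cdot\gamma$, the grid values obtained by rounding $\bar g\cdot\gamma$ up and down are both admissible. So (15) is feasible.

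**Rejection.** Suppose (15) holds for $\mathfrak e$ and $\gamma$. As in A.3.4, assume $|\mathcal T|>4\pi\tau$. Below, implied constants depend only on $k$ and $K$.

Let $U'=S\cup\{j\}$. For $e\in\mathfrak e$ we have $e_{U'}^\top=p_{U'}^\top A_{U'U'}^{-1}$ and $e_j=1$. So (12) and Assumption 2 give $1\lesssim|p|\lesssim n$. With $\bar p=A^\top\bar e$, we also have $|p-\bar p|\lesssim n^{-3}$, and hence $|p|\asymp|\bar p|$.

Put $\beta_{ta}(e)=p_a\sigma_{ta}^2/v_t^2$, so that (4) reads
$$\delta_{ta}=(v_t/\sigma_{ta})\big(c-\beta_{ta}(e)\big).$$
For $t\in\mathcal T$ and $a\in J$, the gradient of $\beta_{ta}$ with respect to $p_J$ has norm at most $3K^2/|p|^2$. Thus $|\beta_{ta}(e)-\beta_{ta}(\bar e)|\lesssim n^{-3}$ on $\mathfrak e$.

Fix $a\in J$, a cube $\mathfrak g\ni w_a$ and an admissible $\bar c$. Take $e$ and $c$ from (14) with $g=w_a$. Lemma 3(ii) applies to them, and so does its consequence (11). By (10), $\|c-\beta_{\cdot a}(e)\|_{\mathcal T}\lesssim\sqrt\tau/|p|$. Therefore
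$$\|\bar c-\beta_{\cdot a}(\bar e)\|_{\mathcal T}\lesssim\sqrt\tau/|\bar p|+n^{-3/2}\lesssim\sqrt\tau/|\bar p|.$$

The left side is convex in $\bar c$, so the bound holds at $\bar g\cdot\gamma$. With a larger constant it holds at $w_a\cdot\gamma$. By (10), the pair $(\bar e,\gamma)$ satisfies $\|\delta_{\cdot a}\|_{\mathcal T}\lesssim\sqrt\tau$ for all $a\in J$. Then (13) gives $\sum_{\mathcal T}\rho_t^2\lesssim\tau$.

So parts (a) and (c) of Theorem 1 hold for the discretized test, with a larger constant, and A.4.1 applies. $\square$

### A.5 Proof of Theorem 3

(a) Lemma 3(i) gives $B\in\mathcal C$. Let $B'\in\mathcal C$, and let $U_j$ be the set of predecessors of $j$ in a causal order of $B'$. The vector $A'_{\cdot j}$ vanishes on $U_j$. So $R_{tj}=R_t(w'_j\mid U_j)$, taken to be zero if $U_j$ is empty, satisfies $\sum_tR_{tj}^2\le4\pi d\tau$ by (8).

Write $\Sigma_t=\operatorname{Cov}(X_t)$. The best noise variances for $B'$ are $\operatorname{Var}(w'_j\cdot X_t)$, and $\det\Sigma_t=\prod_j\operatorname{Var}(X_{tj}\mid X_{t,U_j})$. Thus
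$$2\,\mathrm{KL}_t(B')=\sum_j\log\operatorname{Var}(w'_j\cdot X_t)-\log\det\Sigma_t=-\sum_j\log(1-R_{tj}^2).\tag{16}$$
It follows that
$$\tfrac12\min\{1,\mathrm{KL}_t\}\le1-\exp(-2\,\mathrm{KL}_t)=1-\prod_j(1-R_{tj}^2)\le\sum_jR_{tj}^2.$$
Summing over $t$ proves (a).

(b) True hypotheses are accepted because $B\in\mathcal C$. Suppose the d-separation holds for some $B'\in\mathcal C$. Every law generated by $B'$ satisfies the corresponding CI statement. So $\mathrm{KL}_t(B')$ is at least the conditional mutual information, which equals $-\frac12\log(1-\rho_t^2)\ge\rho_t^2/2$. Hence $\sum_t\rho_t^2\le2D(B')\le16\pi d^2\tau$.

(c) We may assume that $G$ has an edge. Let $F(B')$ be the sum of $\min\{1,\mathrm{KL}(B')\}$ over the two scale vectors. We first show that $F(B')=0$ forces $B'=B$.

If $F(B')=0$, then $B'$ generates both laws. Let $j$ be a sink of $B'$. The $j$-th columns of both precision matrices are positive multiples of $w'_j$. They also equal
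$$\sum_aW_{aj}\,(\sigma_a^{(r)})^{-2}\,w_a,\qquad r=1,2.$$
The $w_a$ are linearly independent, so $\sigma_a^{(1)}/\sigma_a^{(2)}$ is constant on $j$ and its children in $G$. By hypothesis, $j$ then has no children in $G$. It follows that $w'_j=w_j$. Delete $j$ and use induction.

The acyclic matrices that miss some edge of $G$ form a finite union of linear subspaces. On this set $F$ is continuous and positive. By the first expression in (16), $F$ equals 2 outside a bounded set. So $F\ge c_*>0$ on it.

If $C'c_*>8\pi d^2$, part (a) shows that the graph of every member of $\mathcal C$ contains $G$. Since $B\in\mathcal C$, the claim follows. $\square$

### A.6 Proof of Theorem 4

Form $r=\lfloor d/3\rfloor$ disjoint groups of three nodes and leave the remaining nodes isolated. In the null model, every group follows (2) and all variances are one. By Effect 1, it satisfies Assumptions 1–3.

For the alternative, put $b=4\lambda\le1/2$ and $\eta=\min(1,32m/n)$. Choose one group uniformly at random and let it follow (3). Independently for each sample, give this group the law $P_0$, $P_b$ or $P_{-b}$, with probabilities $1-\eta$, $\eta/2$ and $\eta/2$.

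Each realization is a model with fixed scales whose CPDAG differs from that of the null model. All its samples are regular. By Effect 1, the samples with law $P_{\pm b}$ have all critical partial correlations at least $\lambda$ in modulus. By Chernoff's bound, there are at least $m$ of them, except with probability at most $e^{-4}<0.02$.

Let $L_b=dP_b/dP_0$. This is the density ratio of $N(0,1+b)$ to $N(0,1)$, evaluated at the standardized third variable. A Gaussian integral gives $\mathbb E_0L_bL_{b'}=(1-bb')^{-1/2}$. Hence the likelihood ratio of one sample of the chosen group has second moment
$$1+\eta^2\Big(\tfrac12(1-b^2)^{-1/2}+\tfrac12(1+b^2)^{-1/2}-1\Big)\le1+\eta^2b^4.$$

By hypothesis, $n\eta^2b^4\le2^{18}m^2\lambda^4/n\le2^{-8}\log d$. Under the null model, the likelihood ratios of different groups are independent and have mean one. The $\chi^2$-divergence of the mixture from the null model is therefore at most
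$$\frac{(1+\eta^2b^4)^n-1}r\le\frac{d^{1/256}-1}r\le\frac{d-1}{256\,r}\le\frac1{64}.$$
So their total variation distance is at most $1/16$.

An estimator with worst-case error $\epsilon$ outputs the null CPDAG with probability at least $1-\epsilon$ under the null model. Under the mixture it does so with probability at most $\epsilon+0.02$. Thus $1-2\epsilon-0.02\le1/16$, which gives $\epsilon>0.45$. $\square$

### A.7 Proof of Theorem 5

Let $\varphi_s$ be the density of $N(0,s)$. Let $u_1,u_2,u_3$ be the residuals of the equations (3), divided by $\sqrt{2/3}$, $\sqrt{1/2}$ and $\sqrt3$ respectively. This is a fixed invertible linear transformation of a sample.

In the first model, use (2). Independently for each sample, let all variances be 1 or all be 2, with equal probability. By Effect 1, $u$ has density
$$\tfrac12\varphi_1(u_3)\varphi_1(u_1)\varphi_1(u_2)+\tfrac12\varphi_2(u_3)\varphi_2(u_1)\varphi_2(u_2).\tag{17}$$

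In the second model, use (3). Let $u_3$ have variance $s$, and let $u_1,u_2$ have conditional variance $s'$. Independently for each sample, draw a uniform $\xi_t\in[0,1]$ and one of three types:

- With probability $1/3$, set $s=1$ and $s'=2$.
- With probability $1/6$, set $s=1$.
- With probability $1/2$, set $s=2$.

For the last two types, set $s'=1$ if
$$\xi_t\le\frac{\varphi_1(u_3)/2}{\varphi_1(u_3)/6+\varphi_2(u_3)/2},$$
and $s'=2$ otherwise. The ratio is at most one because $\varphi_1\le\sqrt2\,\varphi_2$. Once the types and the $\xi_t$ are fixed, each scale is a function of $t$ and, for nodes 1 and 2, of the parent $X_{t3}$.

The joint density of $u_3$ and the event $s'=1$ is $\varphi_1/2$. That of $u_3$ and the event $s'=2$ is
$$\varphi_1/3+\varphi_1/6+\varphi_2/2-\varphi_1/2=\varphi_2/2.$$
So $u$ again has density (17), and the two random models give exactly the same law to the data.

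Every realization of the first model lies in the stated class. In the second, a sample of the first type has the law $P_{-1/2}$ scaled by $\sqrt2$. It is regular, and by Effect 1 all its critical partial correlations have modulus at least $1/5$. By Hoeffding's inequality, there are at least $n/4$ such samples, except with probability at most $e^{-n/72}$.

The two CPDAGs differ. So the worst-case error $\epsilon$ of any estimator satisfies $1-\epsilon\le\epsilon+e^{-n/72}$. $\square$
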